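# Twelve Cliques Suffice: A Short Proof That Optimal Colorings in Unweighted Max-$k$-Cut Games Can Be Coalitionally Unstable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Must a welfare-maximizing coloring in an unweighted Max-$k$-Cut game withstand every coalition? Gogoi (2026) showed that for every $k\ge3$ it need not, even on simple connected graphs. We give a much shorter proof. Our graph is an edge-disjoint union of twelve copies of $K_{k+1}$. Every $k$-coloring has a monochromatic edge in each copy, so a coloring with just one per copy is optimal. Starting from a suitable such coloring, twelve players can move these edges so that each of them gains, and the result is again optimal. A variant gives, for every $k\ge3$, a simple connected unweighted graph on which *no* optimal coloring is a strong equilibrium. This answers one of the two questions left open by Gogoi.

**Keywords:** Max-$k$-Cut games, strong equilibria, optimal colorings, clique packings

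## 1 Introduction

If a society has made its conflicts as few as possible, can some group still rearrange them to the advantage of all its members? Think of shops that each choose one of $k$ products, where two neighboring shops are in conflict if they choose the same one. When the total number of conflicts is minimum, no shop can reduce its own conflicts by acting alone, since the total would then fall too. A group has another option: it may be able to pass its conflicts on to shops outside the group.

To make this precise, fix a finite simple graph $G=(V,E)$ and write $[k]=\{1,\dots,k\}$. In the *unweighted Max-$k$-Cut game* the players are the vertices, and an outcome is a *coloring* $\sigma\colon V\to[k]$. An edge is a *conflict* if its ends have the same color, and is *cut* otherwise. The *utility* $u_v(\sigma)$ is the number of cut edges at $v$. If $M(\sigma)$ denotes the number of conflicts, the social welfare is
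$$\sum_{v\in V}u_v(\sigma)=2\bigl(|E|-M(\sigma)\bigr).$$
A coloring is *optimal* if it maximizes this sum, that is, if it minimizes $M$.

A *strong deviation* from $\sigma$ consists of a nonempty coalition $S\subseteq V$ and a coloring $\tau$ that differs from $\sigma$ exactly on $S$ and satisfies $u_v(\tau)>u_v(\sigma)$ for all $v\in S$. A coloring with no strong deviation is a *strong equilibrium* (Aumann 1959). Carosi et al. (2019) and Garuglieri et al. (2024) proposed the following.

**Conjecture 1.** *In unweighted Max-$k$-Cut games on finite simple graphs with $k\ge3$, all optimal colorings are strong equilibria.*

The corresponding statement is true for $k=2$, and false for $k\ge3$ if edge weights are allowed (Gourvès and Monnot 2009, 2010). Table 1 lists results for unweighted graphs. Gogoi (2026) refuted the conjecture by proving the next theorem, which also contradicts the affirmative claim of Palma et al. (2026, Theorem 3.1).

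**Theorem 2** (Gogoi 2026). *Let $k\ge3$. On some finite, simple, connected, unweighted graph, the Max-$k$-Cut game has an optimal coloring that fails to be a strong equilibrium.*

**Table 1.** Strong deviations from optimal colorings of unweighted graphs, for $k\ge3$.

| Result | Reference |
|---|---|
| None by at most 5 players | Carosi et al. (2019) |
| None by at most 7 players | Garuglieri et al. (2024) |
| None if the maximum degree is at most $2k-1$ | Carosi et al. (2019) |
| None by players who all start with the same color | Madeo et al. (2022) |
| One by 16 players, on a graph with $25k+16$ vertices | Gogoi (2026) |
| One by 12 players, on a graph with $12(k-1)$ vertices | Section 2 |
| One from every optimal coloring of a suitable graph | Section 3 |

Most of the work in Gogoi's proof goes into certifying optimality. One lemma fixes the colors of a large complete multipartite graph of *anchors*. A second restricts each vertex of the deviating *core* to two colors. A third bounds the remaining conflicts by a function of two parameters, which is evaluated at 25 points.

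We give a different construction, for which optimality is just the pigeonhole principle. It is also smaller: for $k=3$ it has 24 vertices and 72 edges, against 91 vertices and 2055 edges. The idea is to let a separate clique $K_{k+1}$ supply the gain of each coalition member, at no cost to the other members. Supplying each gain twice leads to a stronger statement, which answers a question from Section 4 of Gogoi (2026).

**Theorem 3.** *Let $k\ge3$. On some finite, simple, connected, unweighted graph, no optimal coloring of the Max-$k$-Cut game is a strong equilibrium.*

We keep Gogoi's terms *core* and *anchor*, and his mechanism of trading conflicts inside the coalition for conflicts on its boundary. The three color changes in Lemma 4 below occur among those of his example, and among those of a weighted example of Carosi et al. (2019, Proposition 2). Bounding conflicts from below by cliques is standard (see Chopra and Rao 1993). So is the method of differences for producing edge-disjoint triangles (Bose 1939). Our proofs use no result from these papers.

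Section 2 proves Theorem 2. Section 3, which is not needed for that proof, derives Theorem 3.

## 2 An unstable optimum on twelve cliques

Fix $k\ge3$. We build a graph $G_k$, exhibit a strong deviation from a coloring $\sigma$, and then observe that $\sigma$ is optimal.

### 2.1 Construction of the graph

The core is $Q=\mathbb Z_{12}$. For each $i\in Q$, let
$$T_i=\{i,\ i+1,\ i+5\},$$
let $R_i$ be a set of $k-2$ new vertices, called anchors, and let $H_i$ be the complete graph on the $k+1$ vertices of $T_i\cup R_i$. The graph $G_k$ is the union of the twelve cliques $H_i$.

*These cliques are edge-disjoint.* An edge meeting $R_i$ lies only in $H_i$. The three sides of the triangle $T_i$ have differences $\pm1,\pm4,\pm5$, and these six residues are distinct modulo 12. Hence the difference of a core edge tells us which side of a triangle it is, and its ends then determine $i$.

The graph $G_k$ is finite, simple and unweighted. It is connected, because the edges $\{i,i+1\}$ form a cycle through $Q$ and every anchor has a neighbor in $Q$.

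### 2.2 A deviation in which every core vertex gains

The deviation rests on one observation about a single clique. We say that a vertex *makes the move* $a\to b$ if it has color $a$ under $\sigma$ and color $b$ under $\tau$.

**Lemma 4** (Shifting a conflict). *Let $a,b,c\in[k]$ be distinct. In a copy $H$ of $K_{k+1}$, suppose that three vertices $x,y,w$ make the moves*
$$a\to b,\qquad a\to c,\qquad b\to a,$$
*respectively. Suppose that the other $k-2$ vertices keep their colors and use each color of $[k]\setminus\{a,b\}$ once. Then $H$ has exactly one conflict under each of $\sigma$ and $\tau$. From the edges of $H$, the vertex $x$ gains one unit of utility, while $y$ and $w$ neither gain nor lose.*

*Proof.* Let $r$ be the stationary vertex of color $c$. The other stationary vertices have distinct colors outside $\{a,b,c\}$, so they lie on no conflict. On the remaining four vertices we have
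$$
\begin{array}{c|cccc|c}
 & x & y & w & r & \text{only conflict}\\ \hline
\sigma & a & a & b & c & xy\\
\tau & b & c & a & c & yr
\end{array}
$$
Thus $x$ sheds its conflict, $y$ has one both times, and $w$ has none. ∎

Now define $\sigma$ and $\tau$ on the core, with period six:
$$
\begin{array}{c|cccccc}
i \bmod 6 & 0&1&2&3&4&5\\ \hline
\sigma(i)\to\tau(i) & 1\to3 & 1\to2 & 2\to1 & 2\to3 & 3\to2 & 3\to1
\end{array}
\tag{1}
$$
Under both colorings, give the vertices of $R_i$ the $k-2$ colors other than $\sigma(i)$ and $\tau(i)$, one each, in a fixed order. Then $\sigma$ and $\tau$ differ exactly on $Q$.

Read (1) cyclically. Its six moves are distinct, and consecutive moves alternately start from the same color and reverse each other. So the two moves next to $a\to b$ are $a\to c$ and $b\to a$, where $\{a,b,c\}=\{1,2,3\}$. The vertices of $T_i$ are congruent to $i$, $i+1$ and $i-1$ modulo 6. Therefore Lemma 4 applies to $H_i$ with $x=i$.

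A core vertex $i$ thus gains one unit in $H_i$. In any other clique containing it, it plays the role of $y$ or $w$, and neither gains nor loses. Summing over the edge-disjoint cliques gives
$$u_i(\tau)=u_i(\sigma)+1\quad\text{for all }i\in Q,\qquad\qquad M(\sigma)=M(\tau)=12. \tag{2}$$

### 2.3 Optimality by the pigeonhole principle

*Proof of Theorem 2.* Each $H_i$ has $k+1$ vertices, so it contains a conflict under every $k$-coloring. The twelve cliques are edge-disjoint, so every $k$-coloring of $G_k$ has at least twelve conflicts. By (2), $\sigma$ is optimal and $(Q,\tau)$ is a strong deviation from it. ∎

**Remark 5.** As in Gogoi's example, the deviation ends at another optimal coloring. Here the twelve units gained by the core are lost by one anchor in each clique.

## 3 A game in which every optimum is unstable

To destabilize all optimal colorings, we add edges that force every optimum to agree with $\sigma$ on the core, up to the names of the colors. These edges cost each deviating player one unit, so we give each player two cliques in which to gain.

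*Proof of Theorem 3.* Take the core $Q'=\mathbb Z_{24}$, with $\sigma$ and $\tau$ again given by (1). To each $i\in Q'$ assign the two triangles
$$\{i,\ i+1,\ i+11\}\qquad\text{and}\qquad\{i,\ i+7,\ i+5\}.$$
The differences $\pm1,\pm10,\pm11,\pm7,\pm2,\pm5$ are distinct modulo 24, so these 48 triangles are edge-disjoint. Extend each to a $K_{k+1}$ using $k-2$ anchors of its own, colored as before with the colors other than $\sigma(i)$ and $\tau(i)$. Both triangles of $i$ are congruent to $\{i,i+1,i-1\}$ modulo 6, so Lemma 4 applies to both cliques of $i$ with $x=i$.

Next add a clique on new vertices $z_1,\dots,z_k$, put $\sigma(z_j)=j$, and join each $i\in Q'$ to every $z_j$ with $j\ne\sigma(i)$. Call the edges meeting $\{z_1,\dots,z_k\}$ *extra*. The resulting graph is finite, simple and connected. Under $\sigma$ no extra edge is a conflict, so $M(\sigma)=48$.

Let $\rho$ be any optimal coloring. Then $M(\rho)\le48$, so by the pigeonhole principle $\rho$ has exactly one conflict in each of the 48 cliques and none on an extra edge. After renaming colors, $\rho(z_j)=j$ for all $j$, and the extra edges then force $\rho=\sigma$ on $Q'$. Each triangle of $i$ now uses the colors $\sigma(i),\tau(i)$ and already contains the one conflict of its clique. The $k-2$ anchors of that clique must therefore use each of the other $k-2$ colors once.

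Starting from $\rho$, let the core switch to $\tau$ while all other vertices keep their colors. By Lemma 4, each $i\in Q'$ gains two units from the 48 cliques. On the extra edges it loses exactly one unit, through the edge to $z_{\tau(i)}$. Every core vertex thus gains one unit, so $\rho$ is not a strong equilibrium. ∎

## 4 Concluding remarks

A clique on $k+1$ vertices must contain a conflict, but optimality does not dictate who bears it. Three players can shift it so that one of them gains and the other two are unaffected. Arranging such cliques around a cycle gives every member of a coalition a turn as the one who gains.

Two questions remain. For each $k\ge3$, the smallest coalition that can strongly deviate from an optimal coloring of an unweighted graph has at least 8 members by Garuglieri et al. (2024), and at most 12 by Section 2. What is the exact number? And does every unweighted Max-$k$-Cut game have a strong equilibrium? We do not settle this, but Theorem 3 shows that for $k\ge3$ an existence proof would have to look beyond the optimal colorings.
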